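# Sharp Error Analysis of Stochastic Gradient Langevin Dynamics with Pairwise Independent Sampling in One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Langevin dynamics (SGLD) is used to compute posterior averages from large data sets. An early analysis obtained weak error $\mathcal{O}(\epsilon)$ for stepsize $\epsilon$, and described its assumption on the gradient noise as independence at any two distinct steps. We determine what pairwise independence of the sampled data guarantees. We consider one-dimensional strongly log-concave posteriors, per-datum gradients with bounded first and second derivatives, and minibatches of size one. First, we show that for small $\epsilon$, $n\ge3$ data points and running time $T\ge\log(1/\epsilon)$, the worst-case bias of averages of bounded smooth functions, relative to full-gradient Langevin dynamics, has exact order $\min\{1,\epsilon T,\epsilon n\}$. Under full independence it is $\mathcal{O}(\epsilon)$. Second, for every $k$ and all sufficiently small $\epsilon$, we construct a model with $\mathcal{O}(\epsilon^{-k})$ data points and a standard Gaussian posterior, together with a $k$-wise independent sampling order, for which SGLD diverges almost surely. For $k=2$, a data set of size of order $1/\epsilon$ is necessary and sufficient for this.

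## 1. Introduction

Bayesian prediction requires averages over a posterior distribution. The stochastic gradient Langevin dynamics (SGLD) algorithm (Welling & Teh, 2011) approximates them while reading only a small part of the data at each step.

Sato & Nakagawa (2014) studied SGLD with constant stepsize $\epsilon$. They gave a weak error bound $\mathcal{O}(\epsilon)$ at a fixed time $T$, and suggested that SGLD can replace ordinary Langevin dynamics for posterior averaging. They take the gradient noise to be white noise or a martingale difference, which they explain as independence of the noise at two distinct steps. These conditions are not equivalent. We ask how far their conclusion extends when the sampled data are only pairwise independent.

For fully independent minibatches, first-order accuracy is known to persist for long times under suitable regularity conditions (Chen et al., 2015; Vollmer et al., 2016), and it also holds in Wasserstein distance (Paulin & Whalley, 2026). Dependent data have been treated under mixing conditions (Barkhagen et al., 2021; Chau et al., 2021) and under random reshuffling (Shaw & Whalley, 2025). None of these hypotheses follows from pairwise independence. Limited independence can break limit theorems for sums (Janson, 1988; Benjamini et al., 2006) and can create infinite percolation clusters (Benjamini et al., 2012). We do not know of an earlier sharp bound or divergence example for SGLD under limited independence.

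**Contributions:** We analyze SGLD with minibatches of size one and a small constant stepsize, for smooth strongly log-concave posteriors on the line (Assumption 1).

(1) Under pairwise independence, the worst-case error of posterior averaging, relative to ordinary Langevin dynamics, has exact order $\min\{1,\epsilon T,\epsilon n\}$. This holds for $n\ge3$ data points, $T\ge\log(1/\epsilon)$ and bounded smooth test functions. Thus the order $\epsilon$ survives at fixed $T$, but in the long run a factor $n$ is lost.

(2) The worst-case probability of divergence has exact order $\min\{1,\epsilon n\}$. Moreover, no fixed degree of independence prevents divergence for all data sizes. With $\mathcal{O}(\epsilon^{-k})$ data points, a $k$-wise independent order can make SGLD diverge almost surely.

In all our examples the posterior is $N(0,1)$, the smoothness constants are absolute, and the data order is independent of the injected Gaussian noise. The individual log-likelihoods are not concave.

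## 2. Stochastic Gradient Langevin Dynamics (SGLD)

For data $x_1,\dots,x_n$, likelihood $p(x|\theta)$ and prior $p(\theta)$, put

$$a_i(\theta)=\partial_\theta\log p(\theta)+n\,\partial_\theta\log p(x_i|\theta),\qquad a=\frac1n\sum_{i=1}^n a_i,\qquad \xi_i=a_i-a .$$

Then $a$ is the derivative of the log-posterior, and $\xi_i$ is the gradient noise of datum $i$. We compare SGLD with ordinary Langevin dynamics:

$$\tilde\theta_{t+1}=\tilde\theta_t+\epsilon\,a_{I_t}(\tilde\theta_t)+\sqrt2\,\eta_t,\tag{1}$$

$$\theta_{t+1}=\theta_t+\epsilon\,a(\theta_t)+\sqrt2\,\eta_t.\tag{2}$$

Both start at $0$, and the $\eta_t$ are independent $N(0,\epsilon)$ variables. Throughout, the whole index sequence $(I_t)$ is independent of $(\eta_t)$. A run of $N$ steps has running time $T=N\epsilon$.

We specify models through the functions $a_i$. Any smooth choice comes from a regression model with prior $N(0,1)$: let the response at covariate $i$ have law $N(0,e^{-2F_i(\theta)})$, where $nF_i'(\theta)=a_i(\theta)+\theta$, and let every observed response be $0$.

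## 3. Review of Limited Independence

### 3.1. $k$-wise Independence

**Definition 1.** *The index sequence is $k$-wise independent if any $k$ of its terms are independent and uniform on $\{1,\dots,n\}$. For $k=2$ we say pairwise independent.*

We place the condition on the indices, and hence on the random functions $\xi_{I_t}(\cdot)$. The values $\xi_{I_t}(\tilde\theta_t)$ are generally dependent even for fully independent indices.

Under pairwise independence, sums of the gradient noise along any fixed path have the same mean and variance as under full independence. Our examples exploit the fact that the path of SGLD is not fixed.

### 3.2. Basic Lemmas

We use two classical tools.

**Lemma 1** (Maximal inequalities)**.** *Let $\lambda>0$.*

*(a) Let $x_1,\dots,x_B\in\{0,1\}$. At most $\lambda^{-1}\sum_i x_i$ indices $q\le B$ satisfy $\sum_{q-j<i\le q}x_i>\lambda j$ for some $1\le j\le q$.*

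*(b) Let $X_1,X_2,\dots$ be independent Bernoulli variables with means at most $p$. Then $\Pr(\exists j:\ X_1+\dots+X_j>\lambda j)\le p/\lambda$.*

*Proof.* For (a), take the largest such $q$ and its interval, and repeat to the left of that interval. The chosen intervals are disjoint and cover all such indices. For (b), dominate the sequence by an i.i.d. Bernoulli$(p)$ sequence and apply Wiener's maximal ergodic inequality. ∎

The second tool is the Jackson kernel.

**Lemma 2.** *Let $P\ge2$, $p=\lceil\log_2P\rceil$, and let $D$ be an integer with $1\le D\le P$. There is a random variable $Z\in[0,P)$ with*

$$\mathbb{E}Z\le 10pP/D,\qquad \mathbb{E}\,e^{2\pi i\nu Z/P}=0\quad\text{for all integers }|\nu|\ge D .$$

*Proof.* If $D\le8p$, take $Z$ uniform. Otherwise let $K=\lfloor D/p\rfloor$, and let $X\in[-\frac12,\frac12)$ have density proportional to

$$F(x)=\left(\frac{\sin\pi Kx}{K\sin\pi x}\right)^{2p}.$$

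This is a trigonometric polynomial of degree $p(K-1)<D$. We have $F\ge4^{-p}$ for $|x|\le1/(2K)$ and $F\le16^{-p}$ for $|x|\ge2/K$. Hence $\Pr(|X|\ge2/K)\le K4^{-p}\le1/K$. Let $Z/P$ be the fractional part of $X+2/K$. Then $\mathbb{E}Z\le5P/K\le10pP/D$. ∎

## 4. Analysis of SGLD Algorithm by using a Moving Front

This section gives the mechanism behind the lower bounds. Each datum contributes a wave in the variable $\log|\theta|$. We sample the data so that the waves add up at one moving location, called the front, and push the iterate outward there. The front starts at a random position and makes random backward jumps. These jumps remove the correlations between samples, while leaving the iterate ahead of the front.

### 4.1. Model

Let $n\ge3$ and let $M$ be an integer with $1\le M\le n/3$. Divide the data into $\lfloor n/3\rfloor$ triples and at most two leftover points. Triple number $i$ has frequency

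$$\omega=1+\frac{j}{10M},\qquad j\in\{1,\dots,M\},\quad j\equiv i \pmod M .$$

Its three members have phases $\phi\in\{0,2\pi/3,4\pi/3\}$ and gradients

$$a_{\omega,\phi}(\theta)=-\theta+100\,\theta\cos\big(\omega y(\theta)+\phi\big),\qquad y(\theta)=\tfrac12\log(1+\theta^2).\tag{3}$$

A leftover point has gradient $-\theta$. We call this model $\mathcal{M}(n,M)$.

The cosines in each triple sum to zero. Therefore $a(\theta)=-\theta$, and the posterior is $N(0,1)$. We have $|\theta y'|\le1$, and each of $|y'|$, $|\theta|y'^2$ and $|\theta y''|$ is at most $1/2$. It follows that

$$a_i(0)=0,\qquad |a_i'|\le250,\qquad |a_i''|\le250 .\tag{4}$$

Let $\omega_t,\phi_t$ be the frequency and phase of datum $I_t$. Put $c_t(y)=\cos(\omega_ty+\phi_t)$, or $c_t=0$ for a leftover point. Every $c_t$ has period

$$P=20\pi M .$$

### 4.2. Front and Escape

Set

$$\delta=10^{-5},\qquad v=\delta/2,\qquad m=\lfloor\delta/\epsilon\rfloor,$$

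and assume $\epsilon\le\delta/2$, so that $m\epsilon\in[\delta/2,\delta]$. *Tick* $l$ consists of the steps $lm\le t<(l+1)m$. We write $l(t)=\lfloor t/m\rfloor$.

A *front* is a sequence with

$$f_{l+1}=f_l+v-Z_l,\qquad Z_l\ge0 .$$

Tick $l$ is *good* if

$$\frac1m\sum_{t:\,l(t)=l}c_t(f_l)\ge\frac1{20}.$$

It is *unsafe* if it is not good and $Z_l<2$.

In this subsection the indices and the front are fixed, and probabilities refer to $(\eta_t)$ only. Let $W_l$ be the largest absolute partial sum of $\sqrt2\eta_t$ within tick $l$.

**Lemma 3.** *Suppose $\beta\ge4$, $|\tilde\theta_{lm}|\ge e^\beta$ and $W_l\le ve^\beta/2$. Then $|\tilde\theta_t|\ge e^{\beta-1}$ for $lm\le t\le(l+1)m$. If also tick $l$ is good and $\beta\equiv f_l\pmod P$, then $|\tilde\theta_{(l+1)m}|\ge e^{\beta+v}$.*

*Proof.* Let $x_t$ follow (1) from $\tilde\theta_{lm}$ without injected noise. By (4) and induction,

$$\Big|\tilde\theta_t-x_t-\sqrt2\sum_{lm\le s<t}\eta_s\Big|\le(e^{250\delta}-1)W_l\le W_l/100\tag{5}$$

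for $lm\le t\le(l+1)m$. In particular, $|\tilde\theta_t|\ge|x_t|-ve^\beta$.

The noise-free update maps are odd and increasing. To bound $|x_t|$ from below, we may therefore take $x_{lm}=e^\beta$. Each step multiplies $x_t$ by $1+\epsilon(100c_t(y(x_t))-1)$. Thus $|\log x_t-\beta|\le202\delta\le0.003$, which gives the first claim.

Since $0\le y(x_t)-\log x_t\le0.001$, we also have $|c_t(y(x_t))-c_t(\beta)|\le0.005$. Under the additional hypotheses, the inequality $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ gives

$$\log x_{(l+1)m}-\beta\ge m\epsilon\big(100\cdot0.045-1-101^2\epsilon\big)\ge2v .$$

Finally, $e^{2v}-v\ge e^v$. ∎

A *barrier* from tick $l_0$ is a sequence with $\beta_{l_0}\equiv f_{l_0}\pmod P$ and

$$\beta_{l+1}=\beta_l+v-Z_l-P\,\mathbf 1\{l\text{ is unsafe}\}.\tag{6}$$

It satisfies $\beta_l\equiv f_l\pmod P$ for all $l\ge l_0$. If tick $l$ is not good, then $\beta_{l+1}\le\beta_l-1$.

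**Lemma 4.** *There are an absolute constant $C_0\ge4$ and numbers $p_0(b)>0$, depending only on $b$, with the following property. Suppose that a barrier from $l_0\ge1$ satisfies*

$$\beta_{l_0}\le b,\qquad \beta_l\ge C_0+v(l-l_0)/4\quad(l\ge l_0).$$

*Given the injected noise before tick $l_0-1$, with probability at least $p_0(b)$ we have $|\tilde\theta_t|\ge e^{\beta_{l(t)}-1}$ for all $t\ge l_0m$.*

*Proof.* Put $K=e^b$. Consider the event that $W_{l_0-1}\le100K$, and that the total injected noise in tick $l_0-1$ has absolute value at least $2K$ and the sign of $\tilde\theta_{(l_0-1)m}$ (positive if this is zero). Its conditional probability is bounded below in terms of $b$ only. Indeed, the partial sums are values of a Brownian motion with variance parameter 2. With positive probability this motion stays in $[-100K,100K]$ on $[0,\delta]$ and above $2K$ on $[\delta/2,\delta]$. On our event, (5) gives $|\tilde\theta_{l_0m}|\ge K$.

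By Kolmogorov's inequality,

$$\sum_{l\ge l_0}\Pr\big(W_l>ve^{\beta_l}/2\big)\le\frac{8\delta}{v^2}\sum_{l\ge l_0}e^{-2\beta_l}\le\frac12$$

if $C_0$ is large enough. These events are independent of the earlier noise. When none of them occurs, Lemma 3 gives the claim by induction. ∎

We say that SGLD *diverges exponentially* if

$$\liminf_{t\to\infty}\frac{\log|\tilde\theta_t|}{t\epsilon}\ge\frac18 .$$

**Lemma 5.** *SGLD diverges exponentially with probability one if*

$$\limsup_{l\to\infty}\frac1l\sum_{j<l}\big(Z_j+P\,\mathbf 1\{j\text{ is unsafe}\}\big)\le\frac v2.\tag{7}$$

*Proof.* Any barrier satisfies $\beta_l-vl/4\to\infty$. Hence there are infinitely many $l_0$ such that $\beta_l-\beta_{l_0}\ge v(l-l_0)/4$ for all $l\ge l_0$. For each of them, shift the barrier by a multiple of $P$ so that $\beta_{l_0}\in[C_0,C_0+P]$.

Note that $v/(4m\epsilon)\ge1/8$. By Lemma 4, the conditional probability of exponential divergence is at least $p_0(C_0+P)$ at infinitely many deterministic times. Lévy's zero-one law completes the proof. ∎

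### 4.3. Tilted Sampling

We now describe how the indices are drawn. Let $J=(J_t)$ be i.i.d., where $J_t$ is the triple or leftover point containing a uniform index. Some of the steps at which $J_t$ is a triple are declared *active*, by a rule that depends only on $J$. Each active step receives a random angle $U_t$.

Given $J$, the front and the angles, choose the phases independently. At an active step use

$$\Pr(\phi_t=\phi)=\tfrac13\big(1+\cos(U_t+\phi)\big),\tag{8}$$

and at any other step with a triple use a uniform phase. This determines $I_t$.

**Lemma 6.** *(a) The indices are $k$-wise independent if*

$$\mathbb{E}\Big[\exp\Big(i\sum_{t\in S}\sigma_tU_t\Big)\,\Big|\,J\Big]=0\tag{9}$$

*for every nonempty set $S$ of at most $k$ active steps and all signs $\sigma_t=\pm1$.*

*(b) Condition on $J$, the front and the angles. Suppose that tick $l$ has at least $m/4$ active steps, and that each of them satisfies $|U_t-\omega_tf_l|\le\pi/5$. Then it is good with probability at least $1-e^{-m/800}$.*

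*Proof.* For (a), expand the product of the probabilities (8) over the steps in question. By (9), only the constant term survives. Thus any $k$ phases are independent and uniform given $J$.

For (b), an active step has $\mathbb{E}c_t(f_l)=\frac12\cos(U_t-\omega_tf_l)\ge0.4$, and every other step has mean zero. The average over the tick therefore has mean at least $0.1$. Apply Hoeffding's inequality. ∎

## 5. Analysis of Strong and Weak Errors

### 5.1. Problem Setting

**Assumption 1.** *The functions $a_i$ are twice continuously differentiable and satisfy the following.*

*Smoothness condition: $|a_i(0)|\le L$, $|a_i'|\le L$ and $|a_i''|\le L$ for every $i$.*

*Strong log-concavity: $a'\le-1$.*

By (4), every model $\mathcal{M}(n,M)$ satisfies Assumption 1 with $L=250$.

**Definition 2** (Strong and weak errors)**.** *A test function is a function $h\in C^2(\mathbb{R})$ with $|h|,|h'|,|h''|\le1$. The errors of a run of $N$ steps are*

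$$\mathrm{SE}=\frac1N\sum_{t=1}^N\mathbb{E}\min\{1,|\tilde\theta_t-\theta_t|^2\},\qquad 
\mathrm{WE}=\sup_h\Big|\frac1N\sum_{t=1}^N\mathbb{E}\big[h(\tilde\theta_t)-h(\theta_t)\big]\Big| .$$

Thus WE is the bias that subsampling adds to a posterior average.

### 5.2. Strong and Weak Errors of SGLD

**Theorem 1** (Upper bound)**.** *Let Assumption 1 hold and let $\epsilon\le1/(80L^2)$. There is a constant $C$, depending only on $L$, such that for all $n$ and $N$ and all pairwise independent indices,*

$$\mathrm{SE}+\mathrm{WE}\le C\min\{1,\ \epsilon(1+T),\ \epsilon n\}.$$

*For fully independent indices, $\mathrm{SE}+\mathrm{WE}\le C\epsilon$.*

We prove this in Appendix A. The last assertion is the familiar rate, included for comparison within the same class. The next theorem shows that the first assertion cannot be improved.

**Theorem 2** (Lower bound)**.** *There are absolute constants $c,\epsilon_0>0$ with the following property. For all $\epsilon\le\epsilon_0$, $n\ge3$ and $T=N\epsilon\ge\log(1/\epsilon)$, there are a model $\mathcal{M}(n,M)$ and pairwise independent indices such that*

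$$\min\{\mathrm{SE},\mathrm{WE}\}\ge c\min\{1,\ \epsilon T,\ \epsilon n\}.$$

We prove this in Appendix B. It shows that the weak error bound of Sato & Nakagawa (2014, Theorem 6) cannot be made uniform in both $T$ and $n$ under pairwise independence, even for a Gaussian posterior.

The factor $n$ has a computational meaning. Ordinary Langevin dynamics with stepsize $n\epsilon$ uses as many per-datum gradients per unit time as SGLD with stepsize $\epsilon$. For small $n\epsilon$, its asymptotic bias in our class is $\mathcal{O}(n\epsilon)$ (Durmus & Moulines, 2019). Pairwise independence therefore guarantees no better order of long-run bias than the full-gradient method at equal cost.

### 5.3. Divergence of SGLD

**Theorem 3** (Pairwise independence)**.** *There are absolute constants $c,C_1,\epsilon_0>0$ with the following property. For all $\epsilon\le\epsilon_0$ and $n\ge3$, there are a model $\mathcal{M}(n,M)$ and pairwise independent indices for which SGLD diverges exponentially with probability at least $c\min\{1,\epsilon n\}$. The probability is one if $n\ge C_1/\epsilon$.*

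*Conversely, under the hypotheses of Theorem 1, pairwise independent indices satisfy $\Pr(|\tilde\theta_t|\to\infty)\le C\epsilon n$.*

This is also proved in Appendix B. In particular, the single model $\mathcal{M}(3,1)$, which has three data points, can diverge with positive probability at every small stepsize.

**Theorem 4** ($k$-wise independence)**.** *For every $k\ge2$ there is $\epsilon_0(k)>0$ with the following property. Let $\epsilon\le\epsilon_0(k)$ and $M=\lceil\epsilon^{-k}\rceil$. For the model $\mathcal{M}(3M,M)$, there are $k$-wise independent indices for which SGLD diverges exponentially with probability one.*

We prove this in Appendix C. By Theorem 1, fully independent indices give error $\mathcal{O}(\epsilon)$ on the same model, for runs of every length.

## 6. Conclusion

We studied SGLD with minibatches of size one and a small constant stepsize under Assumption 1.

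- Under pairwise independence, the worst-case errors SE and WE have order $\min\{1,\epsilon T,\epsilon n\}$, for fixed $L\ge250$, $n\ge3$ and $T\ge\log(1/\epsilon)$.
- For every fixed $k$, a $k$-wise independent order can make SGLD diverge almost surely on a Gaussian posterior, with a number of data points polynomial in $1/\epsilon$.

Our data orders are built for the model, so the results make no claim about any particular pseudorandom generator. We have not determined the smallest data set that permits almost sure divergence when $k\ge3$.

## A. Proof of Theorem 1

In this appendix, $C$ denotes constants that depend only on $L\ge1$, and $\|\cdot\|_2$ is the $L^2$ norm. Since $|\theta+\epsilon a(\theta)|\le(1-\epsilon)|\theta|+\epsilon L$, we have $\sup_t\mathbb{E}\theta_t^2\le C$.

Put $e_t=\tilde\theta_t-\theta_t$ and

$$B_t=\xi_{I_t}(\theta_t),\qquad A_t=\xi_{I_t}'(\theta_t),\qquad G_t(x)=\int_0^1\xi'_{I_t}(\theta_t+ux)\,du .$$

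Given $(\eta_t)$, these variables are centered for each fixed $x$, and any two of them with different time indices are independent. The error satisfies

$$e_{t+1}=(1+\epsilon g_t)e_t+\epsilon B_t,\qquad g_t=\int_0^1a'_{I_t}(\theta_t+ue_t)\,du,\tag{10}$$

where $|g_t|\le L$ and $g_t\le-1+G_t(e_t)$.

### A.1. From Strong Error to Weak Error

**Lemma 7.** *Fix $t$. Suppose that an event $\mathcal{G}$ and a number $\kappa\ge1$ satisfy*

$$\|e_r\mathbf 1_{\mathcal{G}}\|_2\le\kappa\sqrt\epsilon\,e^{(t-r)\epsilon/8}\qquad(0\le r\le t).\tag{11}$$

*Then, for every test function $h$,*

$$\mathbb{E}\min\{1,e_t^2\}+\big|\mathbb{E}[h(\tilde\theta_t)-h(\theta_t)]\big|\le C\big(\kappa^2\epsilon+\Pr(\mathcal{G}^c)\big).$$

*Proof.* The first term is bounded directly by (11). By Taylor's formula, it remains to bound $\mathbb{E}[h'(\theta_t)e_t\mathbf 1_{\mathcal{G}}]$. Define

$$\Psi_{s,r}=\prod_{s\le j<r}\big(1+\epsilon a'(\theta_j)\big),\qquad u_r=\epsilon\sum_{s<r}\Psi_{s+1,r}B_s,\qquad z_r=e_r-u_r .$$

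The products $\Psi_{s,r}$ depend only on $(\eta_t)$ and lie in $[0,e^{-(r-s)\epsilon}]$. Orthogonality gives $\|u_r\|_2\le C\sqrt\epsilon$. By (10),

$$z_{r+1}=\big(1+\epsilon a'(\theta_r)\big)z_r+\epsilon\big(g_r-a'(\theta_r)\big)e_r,$$

and therefore

$$|z_{r+1}-z_r|\le3L\epsilon(|e_r|+|u_r|).\tag{12}$$

Moreover, $(g_r-a'(\theta_r))e_r=A_re_r+R_r$ with $|R_r|\le Le_r^2/2$. Writing $w_r=\epsilon\Psi_{r+1,t}A_r$, we obtain

$$e_t=\underbrace{u_t+\sum_{r<t}w_ru_r}_{X}+\sum_{r<t}w_rz_r+\epsilon\sum_{r<t}\Psi_{r+1,t}R_r.\tag{13}$$

Each summand in the expansion of $X$ involves either one index or two indices at different times. Hence $X$ is centered given $(\eta_t)$. Since $|w_r|\le C\epsilon e^{-(t-r)\epsilon}$, we also have $\|X\|_2\le C\sqrt\epsilon$. Thus

$$\big|\mathbb{E}[h'(\theta_t)X\mathbf 1_{\mathcal{G}}]\big|=\big|\mathbb{E}[h'(\theta_t)X\mathbf 1_{\mathcal{G}^c}]\big|\le C\sqrt{\epsilon\Pr(\mathcal{G}^c)}\le C\big(\epsilon+\Pr(\mathcal{G}^c)\big).$$

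For the middle term of (13), let $Y_s=\sum_{r<s}w_r$. Orthogonality gives $\|Y_s\|_2\le C\sqrt\epsilon\,e^{-(t-s)\epsilon}$. Summation by parts gives

$$\sum_{r<t}w_rz_r=Y_tz_t-\sum_{r<t}Y_{r+1}(z_{r+1}-z_r).$$

By (11), (12) and the Cauchy–Schwarz inequality, its $L^1$ norm on $\mathcal{G}$ is at most $C\kappa\epsilon$.

Finally, the last term of (13) has $L^1$ norm on $\mathcal{G}$ at most

$$C\kappa^2\epsilon^2\sum_{r<t}e^{-3(t-r)\epsilon/4}\le C\kappa^2\epsilon .\qquad∎$$

For fully independent indices, $\xi_{I_t}(\tilde\theta_t)$ is centered given the past. Hence

$$\mathbb{E}e_{t+1}^2\le(1-\epsilon)^2\mathbb{E}e_t^2+12L^2\epsilon^2\,\mathbb{E}[1+\theta_t^2+e_t^2]\le(1-\epsilon)\mathbb{E}e_t^2+C\epsilon^2 .$$

Lemma 7 then applies with $\mathcal{G}$ equal to the whole space and $\kappa=C$. This proves the last assertion of the theorem.

### A.2. Contracting Blocks

Divide the steps into consecutive blocks of length $b=\lfloor1/(40L^2\epsilon)\rfloor$. Their duration $\tau=b\epsilon$ lies in $[1/(80L^2),1/(40L^2)]$. Write $\langle\cdot\rangle$ for the average over the steps $r$ of a block. Call the block *contracting* if $\langle g_r\rangle\le-1/2$.

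For a block starting at $s$, put

$$S_{s,r}=\epsilon\sum_{s\le j<r}B_j,\qquad \Sigma=|S_{s,s+b}|+\langle|S_{s,r}|\rangle,\qquad K=1+32L\langle|\theta_r|\rangle .$$

The block is *regular* if

$$\Sigma\le\tau/8\qquad\text{and}\qquad\sup_{|x|\le K}|\langle G_r(x)\rangle|\le1/4 .$$

It is *balanced* if the empirical distribution of its indices is within $1/(16L)$ of the uniform distribution in $\ell^1$. We claim that

$$\Pr(\text{not regular})\le C\epsilon,\qquad\Pr(\text{not balanced})\le Cn\epsilon.\tag{14}$$

Orthogonality gives, for all $s\le r$,

$$\|S_{s,r}\|_2\le C\epsilon\sqrt{r-s},\tag{15}$$

so $\Pr(\Sigma>\tau/8)\le C\epsilon$. Each $G_r$ is bounded by $2L$ and is $L$-Lipschitz. Given $(\eta_t)$, apply Chebyshev's inequality with threshold $1/8$ on a $1/(8L)$-net of $[-K,K]$. The failure probability is at most $CK/b$, and $\mathbb{E}K\le C$. This proves the first bound in (14). The second follows because the squared $\ell^1$ distance has expectation at most $n/b$.

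**Lemma 8.** *A regular block starting at $s$ is contracting if it is balanced or if $|e_s|\le1$. In the latter case, $|e_{s+b}|\le1$.*

*Proof.* We first show that $\langle G_r(e_s)\rangle\le1/4$. For $|e_s|\le K$ this is part of regularity. For $|x|>K$ we have

$$\Big|G_r(x)-\frac{\xi_{I_r}(x)-\xi_{I_r}(0)}{x}\Big|\le\frac{4L|\theta_r|}{K}.$$

The quotient on the left is bounded by $2L$ and averages to zero over all $n$ indices. In a balanced block, therefore, $|\langle G_r(x)\rangle|\le1/8+1/8$.

Next, $G_r$ is $L$-Lipschitz and $xG_r(x)$ is $2L$-Lipschitz, so

$$(1+|x|)\,|G_r(x')-G_r(x)|\le5L|x'-x| .$$

Let $d=\langle|e_r-e_s|\rangle$. Summing (10) gives $d\le\tau L(|e_s|+d)+\Sigma$, and hence $d\le2\tau L(1+|e_s|)$. It follows that

$$\langle g_r\rangle\le-1+\tfrac14+10L^2\tau\le-\tfrac12 .$$

For the last claim, put $\Phi_{s,r}=\prod_{s\le j<r}(1+\epsilon g_j)$. Summation by parts in (10) gives

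$$e_{s+b}=\Phi_{s,s+b}\,e_s+S_{s,s+b}+\epsilon\sum_{s\le r<s+b}g_r\Phi_{r+1,s+b}\,S_{s,r}.$$

Thus $|e_{s+b}|\le e^{-\tau/2}+\Sigma\le1$ when $|e_s|\le1$. ∎

### A.3. Completion of the Proof

Let $\mathcal{G}_t$ be the event that, for every $j$, at most $j/(16L)$ of the last $j$ blocks completed by time $t$ fail to contract. An interval of steps consists of complete blocks and at most two partial blocks. Hence, on $\mathcal{G}_t$,

$$0\le\Phi_{s,r}\le2\exp\Big(-\frac{(r-s)\epsilon}2+\frac{(t-s)\epsilon}8\Big)\qquad(s\le r\le t).$$

Another summation by parts gives

$$e_r=\Phi_{0,r}S_{0,r}-\epsilon\sum_{s<r}g_s\Phi_{s+1,r}S_{s,r}.$$

Together with (15), these two formulas give (11) for $\mathcal{G}=\mathcal{G}_t$ and $\kappa=C$. By Lemma 7,

$$\mathrm{SE}+\mathrm{WE}\le C\epsilon+\frac CN\sum_{t=1}^N\Pr(\mathcal{G}_t^c).\tag{16}$$

We bound the last term in two ways.

If all blocks completed by time $N$ are regular, then Lemma 8 and $e_0=0$ show by induction that all of them contract. By (14), $\Pr(\mathcal{G}_t^c)\le C\epsilon N/b\le C\epsilon T$.

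Alternatively, Lemma 8 and (14) show that each block fails to contract with probability at most $Cn\epsilon$. By Lemma 1(a), the number of $t\le N$ at which $\mathcal{G}_t$ fails is at most $16Lb$ times the number of non-contracting blocks completed by time $N$. Therefore $\sum_{t\le N}\Pr(\mathcal{G}_t^c)\le CNn\epsilon$.

Substituting these bounds into (16), and using $\mathrm{SE}+\mathrm{WE}\le3$, proves the theorem. ∎

## B. Proofs of Theorems 2 and 3

### B.1. Pairwise Independent Indices

Group the ticks into *rounds* of $R=\lceil8\pi/v\rceil$ ticks. A round has $H=Rm$ steps, and $H$ is of order $1/\epsilon$. Consider a model $\mathcal{M}(n,M)$ with $M\le20H$, and set

$$r=\lceil20H/M\rceil,\qquad\text{so that}\qquad\frac1r\ge\frac M{40H}\ge cM\epsilon.\tag{17}$$

We use the scheme of Section 4.3. All the random choices below are independent of each other and of $J$.

**Active steps.** A step is active if $J_t$ is a triple whose frequency has occurred fewer than $r$ times earlier in the same round.

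**Front.** Let $f_0$ be uniform on $[0,P)$. In the last tick of each round, let $Z_l$ be uniform on $[0,2\pi]$. In the other ticks, let $Z_l=0$. Denote by $Z_t^*$ the jump just before the round containing $t$, with $Z_t^*=0$ in the first round.

**Angles.** Let $\mathcal{A}$ be an event of probability $1/r$, decided once for the whole run. On $\mathcal{A}$, put $V_t=0$ for all $t$. On $\mathcal{A}^c$, take a uniform permutation $\varpi$ of $\{1,\dots,r\}$ for each round and each frequency. At the $q$-th occurrence of that frequency in that round, where $q\le r$, put $V_t=2\pi\varpi(q)/r$. Define

$$U_t=\omega_tf_{l(t)}+(\omega_t-1)Z_t^*+V_t .$$

We verify (9) for $k=2$. The coefficient of $f_0$ in the exponent is a multiple of $2\pi/P$. If it is nonzero, averaging over $f_0$ gives zero. Up to sign, the only remaining case is $U_{t'}-U_t$ with $t<t'$ and $\omega_t=\omega_{t'}$.

If the two steps lie in different rounds, this difference is $-Z_{t'}^*$ plus a variable independent of $Z_{t'}^*$. The expectation is again zero.

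If they lie in the same round, then $r\ge2$, and the difference is a constant plus $V_{t'}-V_t$. In this case

$$\mathbb{E}\big[e^{i(V_{t'}-V_t)}\,\big|\,J\big]=\frac1r+\Big(1-\frac1r\Big)\Big(-\frac1{r-1}\Big)=0 .$$

This last step is the standard device of balancing a rare correlated outcome by weak negative correlation. By Lemma 6(a), the indices are pairwise independent.

### B.2. Proof of Theorem 3

Within a round, at most $H/r\le M/20$ frequencies reach $r$ occurrences. Each frequency has probability at most $2/M$, and the leftover points have total probability at most $2/5$. Given the earlier values of $J$, each step is therefore active with probability at least $1/2$. By Hoeffding's inequality for a dominated binomial variable, a tick has fewer than $m/4$ active steps with probability at most $e^{-m/8}$.

Condition on $\mathcal{A}$ and on the front. Then $|U_t-\omega_tf_{l(t)}|\le\pi/5$ at every active step, and different rounds are independent. Call a round *bad* if one of its ticks is not good. By Lemma 6(b), each round is bad with probability at most

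$$p_*=R\,(e^{-m/8}+e^{-m/800}).$$

By the strong law of large numbers, the left side of (7) is almost surely at most

$$2\pi/R+Pp_*\le v/4+400\pi Rm\,p_* .$$

This is at most $v/2$ when $\epsilon_0$ is small. By Lemma 5, SGLD diverges exponentially almost surely on $\mathcal{A}$.

Take $M=\min\{\lfloor n/3\rfloor,20H\}$. By (17), $\Pr(\mathcal{A})\ge c\min\{1,\epsilon n\}$. If $n\ge60H$, then $r=1$ and $\Pr(\mathcal{A})=1$.

For the converse, let $h_K$ be a test function with values in $[0,1]$ that vanishes for $|\theta|\le K-4$ and equals one for $|\theta|\ge K$. Fatou's lemma and Theorem 1 give

$$\Pr(|\tilde\theta_t|\to\infty)\le\liminf_{N\to\infty}\frac1N\sum_{t=1}^N\mathbb{E}h_K(\tilde\theta_t)\le C\epsilon n+\frac{\sup_t\mathbb{E}\theta_t^2}{(K-4)^2}.$$

Let $K\to\infty$. ∎

### B.3. Proof of Theorem 2

We use the same construction and estimate the time of escape. The jumps satisfy

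$$\sum_{l'\le j<l}Z_j\le2\pi+v(l-l')/4\qquad(l'\le l).\tag{18}$$

Thus the front advances by $P$ within $\mathcal{O}(P)$ ticks, and its upward steps are at most $v$. It follows that there are a tick $1\le l_0\le C_2M$ and a number

$$\beta_{l_0}\in[C_0+2\pi,\ C_0+2\pi+v],\qquad\beta_{l_0}\equiv f_{l_0}\pmod P,$$

where $C_2$ is an absolute constant. Consider the barrier (6) with this initial value.

Let $\mathcal{E}$ be the event that, for every $q\ge1$, at most $q/m^2$ of the first $q$ rounds are bad. By Lemma 1(b), for small $\epsilon_0$,

$$\Pr(\mathcal{E}\mid\mathcal{A})\ge1-m^2p_*\ge1/2 .$$

On $\mathcal{E}$, the number of unsafe ticks before tick $l$ is zero for $l\le R(m^2-1)$, and is at most $2l/m^2$ for larger $l$. Both $P$ and $l_0$ are $\mathcal{O}(m)$. For small $\epsilon_0$, these ticks therefore lower $\beta_l$ by at most $v(l-l_0)/4$ in total. With (18), this gives

$$\beta_l\ge C_0+v(l-l_0)/2\qquad(l\ge l_0).$$

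By Lemma 4, with probability at least $p_0(C_0+7)/(2r)$,

$$|\tilde\theta_t|\ge\exp\big(v(l(t)-l_0)/2\big)\qquad\text{for all }t\ge l_0m.\tag{19}$$

Now choose

$$M=\max\Big\{1,\ \Big\lfloor\min\Big\{\frac n3,\ \frac{T}{8\delta C_2},\ 20H\Big\}\Big\rfloor\Big\}.$$

Since $T\ge\log(1/\epsilon_0)$ is large, we have $l_0+1\le T/(4\delta)$. For $t\ge N/2$ we have $l(t)\ge T/(2\delta)-1$. So (19) implies

$$|\tilde\theta_t|\ge e^{T/16}\ge K:=\epsilon^{-1/16}\qquad(t\ge N/2).$$

On the other hand, $\theta_t$ is a centered Gaussian variable with variance at most 2. Hence $\Pr(|\theta_t|>K-4)\le\epsilon^2$ for small $\epsilon_0$. Using the test function $h_K$ for the weak error, we obtain

$$\min\{\mathrm{SE},\mathrm{WE}\}\ge\frac{p_0(C_0+7)}{4r}-\epsilon^2\ge c'M\epsilon\ge c''\min\{1,\epsilon T,\epsilon n\}.\qquad∎$$

## C. Proof of Theorem 4

We again use Section 4.3, now with

$$U_t=\omega_tf_{l(t)} .$$

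Signed sums of several frequencies can be very small, so the front needs jumps at many scales. The few correlations that these jumps do not remove are avoided by making the steps involved inactive.

Since $n=3M$, the integers $\nu_t=\omega_tP/(2\pi)$ are i.i.d. and uniform on $\{10M+1,\dots,11M\}$. Extend $J$ to an i.i.d. sequence indexed by $\mathbb{Z}$. Put

$$p=\lceil\log_2P\rceil,\qquad Q=320\,kmp^2P/v .$$

### C.1. Active Steps

For times $t_1<\dots<t_q$ and signs $\sigma_1,\dots,\sigma_q$, define the tail sums

$$N_u=\sum_{j=u}^q\sigma_j\nu_{t_j}.$$

We call this collection a *resonance* if $2\le q\le k$ and

$$N_1=0,\qquad1\le|N_u|<\frac{Q}{t_u-t_{u-1}}\quad(2\le u\le q).$$

A step is active if it belongs to no resonance.

Fix the times and signs, and reveal the frequencies from last to first. With $\Delta_u=t_u-t_{u-1}$, the probability of a resonance is at most

$$\frac1M\prod_{u=2}^q\frac{2Q}{M\Delta_u}\mathbf 1\{\Delta_u\le Q\}.$$

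Sum over the gaps, the signs, and the position of a given step in the collection. The probability $\rho$ that this step is inactive satisfies

$$\rho\le\frac1M\sum_{q=2}^kq\,2^q\Big(\frac{2Q(1+\log Q)}{M}\Big)^{q-1}=\mathcal{O}_k\big(\epsilon\log^{3(k-1)}(1/\epsilon)\big).\tag{20}$$

Here we used $M=\lceil\epsilon^{-k}\rceil$ and $Q/M=\mathcal{O}_k(\epsilon^{-1}\log^2(1/\epsilon))$.

The activity rule is shift invariant. By the ergodic theorem, inactive steps have asymptotic frequency $\rho$. Call a tick *sparse* if it has fewer than $m/4$ active steps. Sparse ticks then have upper asymptotic frequency at most $4\rho/3$.

### C.2. Front

Let $D$ range over the powers of two in $[1,P]$. There are $p$ of them, because $P$ is irrational. Put

$$g_D=\Big\lceil\frac{80p^2P}{vD}\Big\rceil .$$

Let $f_0$ be uniform on $[0,P)$, and let $Z_{l,D}$ have the law given by Lemma 2. Take all these variables independent of each other and of $J$. Define

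$$Z_l=2\cdot\mathbf 1\{l\text{ is sparse}\}+\sum_{D:\ g_D\text{ divides }l+1}Z_{l,D}.\tag{21}$$

By the strong law of large numbers, the second term has long-run average at most

$$\sum_D\frac{10pP}{Dg_D}\le\frac v8.\tag{22}$$

### C.3. Independence

Condition on $J$, so that the first term of (21) is deterministic. For active times $t_1<\dots<t_q$ with $1\le q\le k$, and any signs,

$$\sum_{u=1}^q\sigma_uU_{t_u}=\frac{2\pi}P\Big[N_1f_{l(t_1)}+\sum_{u=2}^qN_u\big(f_{l(t_u)}-f_{l(t_{u-1})}\big)\Big].\tag{23}$$

If $N_1\ne0$, averaging over $f_0$ proves (9).

Otherwise, let $j$ be the largest index with $N_j=0$. We have $j<q$ because $N_q\ne0$. The times $t_j,\dots,t_q$ are active, so they do not form a resonance with their signs. Hence there is $u>j$ with

$$N_u\ne0,\qquad t_u-t_{u-1}\ge Q/|N_u| .$$

Let $D$ be the largest of our powers of two that is at most $|N_u|$. Since $|N_u|\le kP$, we have $D\ge|N_u|/(2k)$. Therefore

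$$mg_D\le\frac{160\,mp^2P}{vD}\le\frac Q{|N_u|}\le t_u-t_{u-1}.$$

The interval $(t_{u-1},t_u]$ thus contains a multiple $(l+1)m$ of $mg_D$. The variable $Z_{l,D}$ appears in (23) with coefficient $-2\pi N_u/P$, and it is independent of the other variables there. Since $|N_u|\ge D$, Lemma 2 proves (9).

By Lemma 6(a), the indices are $k$-wise independent.

### C.4. Divergence

A sparse tick has $Z_l\ge2$, so it is not unsafe. Given $J$ and the front, the other ticks are unsafe independently, each with probability at most $e^{-m/800}$, by Lemma 6(b). With (22), the left side of (7) is almost surely at most

$$\frac v8+\frac{8\rho}3+Pe^{-m/800}.$$

As $\epsilon\to0$, the second term tends to zero by (20). The third does too, because $P=\mathcal{O}(\epsilon^{-k})$ and $m\ge\delta/(2\epsilon)$. Thus (7) holds for $\epsilon\le\epsilon_0(k)$, and Lemma 5 completes the proof. ∎
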